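# WHEN PREDICTIONS KEEP IMPROVING: AN AREA LAW FOR LEARNING-AUGMENTED SCHEDULING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A family of job-size predictors has a latency–error curve: inference time $t$ buys error $\eta(t)$. Cost-aware predictor selection picks one point of this curve. We ask what the whole curve is worth to a scheduler that may consult slower predictors while it works. For $n$ jobs of total size at most $P$ on one machine, with $\eta$ the root-mean-square relative error, the answer is the area under the curve. For every curve, the minimax excess total completion time on large batches is $\Theta(n\int_0^P\eta(t)\,dt)$, with universal constants. A randomized water-filling rule attains it. We also determine the optimal order for deterministic schedulers on every curve, and for schedulers limited to $K$ predictors on power-law curves. Both restrictions can cost polynomial factors. If $\eta(t)=\min\{1,t_0/t\}$ and $\kappa=t_0/P$, the optimal excess, in units of $nP$, has order $\kappa^{1/2}$ with one predictor, $\kappa^{2/3}$ without randomization, and $\kappa\log(1/\kappa)$ in general. The area law fails if only a $q$th moment of the error is bounded, for any $q\in[1,2)$.

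## 1 INTRODUCTION

Shortest Processing Time minimizes the total completion time of a batch (Smith, 1956). Without job sizes, the best competitive ratio is 2 (Motwani et al., 1994). Predictions narrow this gap, but accurate ones are slow to compute. Anonymous (2027) models this with a family of predictors of latency $\tau(\theta)$ and error $\eta(\theta)$. That work selects the complexity $\theta^\star$ minimizing $n\tau(\theta)+\rho(\eta(\theta))\,\mathrm{OPT}$, where $\rho$ is the scheduler's competitive ratio as a function of error.

A single choice must serve two different needs. The first decisions need a prediction quickly, whereas most decisions are made much later and could use a better one. Take a batch with total work $P=2^{20}$, and suppose that latency $t\ge1$ buys relative error $1/t$. Ignoring constants, one predictor of latency $t$ costs each job $t$ in waiting and $P/t$ in misordering, which totals at least $2048$. If the error at time $t$ affected only the work done at time $t$, each job would lose $1+\int_1^P dt/t<15$.

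There is an obstacle to this accounting. Accuracy is an average over the batch, while the scheduler acts on the few jobs that look shortest. All of the error may sit on those jobs. This leads to our question:

*What is a whole family of predictors worth, compared with its best member?*

**Related work.** The closest work is Anonymous (2027), which optimizes an upper bound for one predictor and proves a deterministic lower bound of $(n-1)\tau/2$ on the cost of latency. For predictions available at time zero, see Purohit et al. (2018), the portfolios of Dinitz et al. (2022), and the exact deterministic consistency–robustness frontier of Benomar & Perchet (2026). In stochastic queues, Shahout & Mitzenmacher (2024) combine a cheap and an expensive predictor, and Liu et al. (2026) use sparse, costly advice. In Gupta et al. (2026) and Cosson et al. (2026), information about a job arrives as that job is processed. None of these works determines the value of a latency–error curve.

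Several of our tools are borrowed. Doubling the inference budget comes from contract algorithms (Russell & Zilberstein, 1991). Our sampling weights are a variant of sparsemax (Martins & Astudillo, 2016). Foster & Rakhlin (2020) use randomization to turn squared error into regret bounds for bandits. The pairwise delay decomposition is from Motwani et al. (1994). Our deterministic adversary develops that of Anonymous (2027), and our $K$-predictor grid is analogous to those for batched bandits (Perchet et al., 2016; Gao et al., 2019).

**Our contributions.** We prove that the optimal loss per job is the area under the latency–error curve, up to universal constants (Theorems 1 and 2). No convexity or parametric form is assumed. For deterministic schedulers, the error at time $t$ is magnified by $\sqrt{P/t}$, and this too is tight for every curve (Theorem 3). For power laws we find the optimal exponent with $K$ predictors, for every $K$ (Theorem 4). The case $K=1$ shows that cost-aware selection has the best exponent available to one predictor. Each additional predictor strictly improves it.

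## 2 MODEL AND PRELIMINARIES

**Problem definition.** There are $n$ jobs at time zero, with unknown sizes $p_j>0$ and $\sum_jp_j\le P$. One unit-speed machine processes them, with preemption and sharing allowed. Let $s_j(t)$ be the service given to job $j$ by time $t$, let $\mathrm{idle}(t)=t-\sum_js_j(t)$, and let $C_j$ be the completion time of $j$. The *regret* is
$$\mathrm{Reg}=\sum_jC_j-\mathrm{OPT},\qquad \mathrm{OPT}=\sum_jp_j+\sum_{i<j}\min\{p_i,p_j\}.$$

**Predictor model.** We index predictors by latency. Predictor $\ell$ is the best model that handles the batch within time $\ell$. It returns positive numbers $\hat p_j(\ell)$, with relative errors
$$e_j(\ell)=\frac{|\hat p_j(\ell)-p_j|}{\max\{\hat p_j(\ell),p_j\}}.$$

**Assumption 1** (Latency–error curve)**.** *There is a non-increasing $\eta:(0,\infty)\to(0,1]$ with $\frac1n\sum_je_j(\ell)^2\le\eta(\ell)^2$ for all $\ell$.*

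The value $\eta=1$ promises nothing. Since $e_j\le|\ln\hat p_j-\ln p_j|$, a bound on the mean squared error of log-sizes implies the assumption. An *admissible input* consists of sizes and predictor outputs, fixed in advance, that satisfy Assumption 1.

Write $h(a,b)=(1-a/b)_+$. Then $e_j=\max\{h(p_j,\hat p_j),h(\hat p_j,p_j)\}$. From $1-xy\le(1-x)_++(1-y)_+$ for $x,y>0$, we get
$$h(a,c)\le h(a,b)+h(b,c).\tag{1}$$

**Scheduler interface.** The scheduler knows $n$, $P$ and $\eta$, and observes completions. Inference runs on separate hardware. Our algorithms run predictors one after another on a single inference processor. The lower bounds of Theorems 2–4 hold even if all predictors run in parallel, so that predictor $\ell$ can be read from time $\ell$ onward.

Let $V_n$ be the infimum, over randomized schedulers, of the worst-case value of $\mathbb E[\mathrm{Reg}]/n$ on admissible inputs. Define $V_n^{\det}$ likewise for deterministic schedulers. Define $V_n^{(K)}$ for randomized schedulers that read at most $K$ predictors, chosen adaptively.

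We write $V_n\asymp F$ if $cF\le\liminf_nV_n\le\limsup_nV_n\le CF$ for positive constants $c,C$, with $P$ and $\eta$ fixed as $n\to\infty$. After rescaling time, this is the regime in which inference is charged per job, so that work and latency both grow linearly in $n$.

**Parametric form.** Power laws $\tau\propto\theta^b$ and $\eta\propto\theta^{-a}$, applied to the error of Assumption 1, give
$$\eta(t)=\min\{1,(t_0/t)^\alpha\},\qquad \alpha=a/b,\qquad \kappa=t_0/P.\tag{2}$$
We take $\kappa\le1/2$. When $\mathrm{OPT}=\Theta(nP)$, as in the hard instances for Theorems 2–4, $\kappa$ has the order of the regime parameter $nt_0/\mathrm{OPT}$ of Anonymous (2027).

## 3 THE VALUE OF A PREDICTOR FAMILY: THEORY

We first prove the area law. We then quantify the loss from giving up randomization and from limiting the number of predictors. Proofs not given here are in Appendix A.

### 3.1 The Area Law

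Our algorithms construct a *trial schedule*, whose steps are trials and idle periods. A *trial* of job $i$ runs it from scratch for $d_i=\min\{p_i,2\hat p_i\}$ time units. It succeeds if $p_i\le2\hat p_i$, and otherwise its work is discarded.

The real machine follows the trial schedule but keeps all work. Whenever the trial schedule idles, or serves a job that has really finished, the real machine serves any unfinished job. The simulation is possible because the size of a finished job is known. Each real job finishes by time $P$, and no later than in the trial schedule.

At the start of a step, let $U$ be the set of jobs unfinished in the trial schedule, and let $N=|U|$. An idle period of length $d$ has *charge* $Nd$. A trial of $i$ has charge
$$R_i=d_i\sum_{j\in U}h(p_j,p_i)\ \text{ on success},\qquad R_i=Nd_i\ \text{ on failure}.$$

**Lemma 1** (Accounting)**.**

*(a) The real schedule has regret at most the total charge of the steps begun before time $P$.*

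*(b) Every schedule satisfies*
$$\mathrm{Reg}\ge\sum_j\Big[\mathrm{idle}(C_j)+\sum_ih(p_j,p_i)\,s_i(C_j)\Big].\tag{3}$$

**Algorithm 1** (Water-Filling)**.** Idle until the first prediction arrives. At each later step, let $\hat p$ be the latest prediction and $\varepsilon$ its error bound.

1. If $N\le16n\varepsilon$, idle until the next prediction arrives or until time $P$, whichever is first.
2. Otherwise, find the level $Z$ at which the weights $w_j=(1-\hat p_j/Z)_+$ satisfy $\sum_{j\in U}w_j=n\varepsilon$. Draw $i\in U$ with probability proportional to $w_i/\hat p_i$, and run a trial of $i$.

The level exists because the sum rises continuously from $0$ toward $N$. The weights are chosen so that a job whose true size exceeds $Z$ has both its weight and its excess bounded by its error. Their product is then at most its squared error.

**Lemma 2** (One step)**.** *In step 2, $\mathbb E[R_i]\le16n\varepsilon\,\mathbb E[d_i]$. Moreover, $Nd_i\le16P$ whenever $w_i>0$.*

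*Proof.* We have $\varepsilon<1/16$ and $\sum_je_j^2\le n\varepsilon^2$, hence also $\sum_je_j\le n\varepsilon$. Fix $i$ with $w_i>0$.

Suppose its trial succeeds. Applying (1) along $p_j,\hat p_j,Z,p_i$ gives $h(p_j,p_i)\le e_j+w_j+h(Z,p_i)$. Hence $R_i\le d_i(2n\varepsilon+n\,h(Z,p_i))$. If $h(Z,p_i)>0$, then $\hat p_i<Z<p_i$, so both $w_i$ and $h(Z,p_i)$ are at most $e_i$. Thus $w_ih(Z,p_i)\le e_i^2$.

If the trial fails, then $R_i\le nd_i$ and $e_i>1/2$, so $w_i\le4e_i^2$. In both cases,
$$w_iR_i\le2n\varepsilon\,w_id_i+4n\,e_i^2d_i.$$
Put $Q=\sum_{i\in U}w_id_i/\hat p_i$. Since $d_i/\hat p_i\le2$,
$$\sum_{i\in U}w_iR_i/\hat p_i\le2n\varepsilon Q+8n^2\varepsilon^2.$$
Since $d_i/\hat p_i\ge1-e_i$ and $\sum w_i^2\le n\varepsilon$, Cauchy–Schwarz gives
$$Q\ge n\varepsilon-\sqrt{n\varepsilon}\sqrt{n\varepsilon^2}\ge\tfrac34n\varepsilon.$$
Therefore $\mathbb E[R_i]/\mathbb E[d_i]\le(2+32/3)n\varepsilon\le16n\varepsilon$.

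For the second claim, at most $2n\varepsilon$ jobs of $U$ have $\hat p_j\le Z/2$. At most $4n\varepsilon^2\le n\varepsilon$ have $e_j>1/2$. The other jobs number at least $N/2$, and each has size at least $Z/4$. So $NZ\le8P$, while $d_i\le2Z$. □

**Theorem 1** (Water-filling bound)**.** *Suppose predictions with error bounds $\varepsilon_1,\dots,\varepsilon_K$ arrive at times $t_1<\dots<t_K<t_{K+1}:=P$. Then Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Reg}]\le nt_1+16n\sum_{k=1}^K\varepsilon_k(t_{k+1}-t_k)+16KP.$$
*In particular, running the predictors of latency $P/n,\,2P/n,\,4P/n,\dots$ in succession gives, for every $n$,*
$$\mathbb E[\mathrm{Reg}]\le64\,n\int_0^P\eta(t)\,dt+17P\log_2(n+1).$$

A matching lower bound needs one input distribution that is hard at all time scales together. The next lemma chooses the scales.

**Lemma 3** (Separated scales)**.** *There is a finite sequence $0<x_1<\dots<x_L\le1$ such that, with $\varepsilon_k=\eta(x_kP)$, we have $x_{k+1}\ge16x_k$, $\varepsilon_{k+1}\le\varepsilon_k/16$, and*
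$$\sum_k\varphi(x_k,\varepsilon_k)\ge\frac1{320}\int_0^1\varphi(x,\eta(xP))\,\frac{dx}x$$
*for both $\varphi(x,\varepsilon)=x\varepsilon$ and $\varphi(x,\varepsilon)=\min\{x,\varepsilon\sqrt x\}$.*

**Theorem 2** (Randomized lower bound)**.** *For every $P$ and $\eta$,*
$$\liminf_nV_n\ge2^{-22}\int_0^P\eta(t)\,dt.$$

*Proof.* Take the sequence of Lemma 3, let $n$ be large, and rescale time so that $P=2n$. Put
$$\mu_k=x_k+\varepsilon_k,\qquad\delta_k=\varepsilon_k/\mu_k,\qquad a_k=x_k/\mu_k=1-\delta_k,\qquad t_k=nx_k/32.$$

*The input.* Class $k$ has $m_k=\lceil n\mu_k/8\rceil\le n\mu_k/7$ jobs. Independently, each is a *decoy* of size $1+\delta_k$ with probability $\mu_k/8$. Otherwise it is *short*, of size $a_k$. Since $\sum_k\mu_k\le32/15$, the classes hold at most $n/3$ jobs. The remaining *bulk* jobs have size 1. The total size is at most $P$.

Predictor $\ell$ reports $a_k$ for every job of class $k$ if $\ell<t_k$. All its other outputs are exact.

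Let $G$ be the event that each class $k$ has at most $\mu_km_k/4\le m_k/2$ decoys. By the law of large numbers, $\Pr(G)\to1$. A hidden decoy has error at most $2\delta_k$. So on $G$, class $k$ contributes at most $n\mu_k^2\delta_k^2/7=n\varepsilon_k^2/7$ to the sum of squared errors.

If $k$ is the first index with $\ell<t_k$, the sum for predictor $\ell$ is at most $\sum_{l\ge k}n\varepsilon_l^2/7\le n\varepsilon_k^2\le n\eta(\ell)^2$. If there is no such index, it is zero. Thus the input is admissible on $G$. Extend the scheduler arbitrarily to inadmissible histories.

*Decoys cannot be avoided.* Let $Y_k$ be the sum of $\min\{s_i(t_k),a_k\}$ over class $k$, and let $Y_k'$ be the same sum over its decoys. Fix the scheduler's coins and the labels of all jobs except $i$. The two possible runs agree until time $t_k$ or until $i$ has received service $a_k$, whichever is first. So $\min\{s_i(t_k),a_k\}$ does not depend on the label of $i$, and
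$$\mathbb E[Y_k']=\tfrac{\mu_k}8\,\mathbb E[Y_k].\tag{4}$$

*Loss of the short jobs.* On $G$, at least $m_k/2-t_k/a_k\ge n\mu_k/32$ short jobs of class $k$ are unfinished at time $t_k$. The sizes $a_k$ increase with $k$. Every size $p>a_k$ in the input satisfies $h(a_k,p)\ge\delta_k/2$, because $h(a_k,1)=\delta_k$ and
$$h(a_k,a_{k+1})=a_k\Big(\frac{\varepsilon_k}{x_k}-\frac{\varepsilon_{k+1}}{x_{k+1}}\Big)\ge\frac{\delta_k}2.$$
By time $t_k$, jobs of size at most $a_k$ have received total service at most
$$Y_k+\sum_{l<k}m_la_l\le Y_k+nx_k/105\le Y_k+t_k/2.$$
The rest of $[0,t_k]$ is idle or spent on larger jobs. Each unfinished short job of class $k$ therefore contributes at least $(\delta_k/2)(t_k/2-Y_k)$ to (3).

*Loss of the bulk.* At least $2n/3-t_L\ge n/2$ bulk jobs are unfinished at time $t_L$. Since $h(1,1+\delta_k)\ge\delta_k/2$, each contributes at least $\sum_k\delta_kY_k'/2$ to (3).

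These contributions come from distinct jobs $j$ in (3). So on $G$,
$$\mathrm{Reg}\ge X:=\sum_k\Big[\frac{n\varepsilon_k}{64}\Big(\frac{t_k}2-Y_k\Big)+\frac{n\delta_k}4Y_k'\Big].$$
By (4), the second term in the bracket has expectation $n\varepsilon_k\mathbb E[Y_k]/32$. Hence
$$\mathbb E[X]\ge\sum_k\frac{n\varepsilon_kt_k}{128}=2^{-13}nP\sum_kx_k\varepsilon_k.\tag{5}$$
As $|X|=O(nP)$, discarding the complement of $G$ changes this by $o(nP)$. Some admissible input therefore has expected regret at least $\mathbb E[X]-o(nP)$. Lemma 3 completes the proof. □

At each scale the scheduler has two options. Postponing class $k$ delays its short jobs, and serving it delays the bulk through the decoys. Either option costs order $n\varepsilon_k$ per unit time, yet hiding the decoys uses only order $\varepsilon_k^2$ of mean squared error.

**Corollary 1** (Area law)**.** *For every $P$ and $\eta$, $V_n\asymp\int_0^P\eta(t)\,dt$, with universal constants.*

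### 3.2 The Price of Determinism

Against a deterministic scheduler, the adversary knows which jobs will be served by time $t$. These may be only a $t/P$ fraction of the batch. Placing all the squared error on them magnifies their error by $\sqrt{P/t}$, and no worse magnification is possible.

**Theorem 3** (Deterministic schedulers)**.** *For every $P$ and $\eta$, with universal constants,*
$$V_n^{\det}\asymp D:=\int_0^P\min\big\{1,\ \eta(t)\sqrt{P/t}\big\}\,dt.$$

### 3.3 The Price of Selecting Few Predictors

**Theorem 4** ($K$ predictors)**.** *Under (2), let $K\ge1$ and $\gamma_K=1-1/(1+\alpha+\dots+\alpha^K)$. Then*
$$\frac{P\kappa^{\gamma_K}}{512(K+1)^2}\le\liminf_nV_n^{(K)}\le\limsup_nV_n^{(K)}\le17K\,P\kappa^{\gamma_K}.$$

Evaluating the integrals in Corollary 1 and Theorem 3 gives the following comparison.

**Corollary 2** (Power-law scaling)**.** *Under (2), the minimax regret on large batches, divided by $nP$, has the following order. The constants depend only on $\alpha$ and $K$.*

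| Scheduler | Order | At $\alpha=1$ |
|---|---|---|
| One predictor, randomized | $\kappa^{\alpha/(1+\alpha)}$ | $\kappa^{1/2}$ |
| $K$ predictors, randomized | $\kappa^{\gamma_K}$ | $\kappa^{K/(K+1)}$ |
| All predictors, deterministic | $\kappa^{\min\{\alpha,\,2\alpha/(2\alpha+1)\}}$, times $\log\frac1\kappa$ if $\alpha=\frac12$ | $\kappa^{2/3}$ |
| All predictors, randomized | $\kappa^{\min\{\alpha,1\}}$, times $\log\frac1\kappa$ if $\alpha=1$ | $\kappa\log\frac1\kappa$ |

The first row is the order of $\min_\ell\,(\ell/P+\eta(\ell))$, the balance struck by cost-aware selection. With one predictor, that order cannot be improved by randomizing, working during inference, or choosing the predictor adaptively. The exponents $\gamma_K$ increase strictly to $\min\{\alpha,1\}$, so no fixed number of predictors is optimal.

### 3.4 Sensitivity and Extensions

The second moment in Assumption 1 cannot be replaced by a lower one.

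**Proposition 1** (Lower moments)**.** *Fix $q\in[1,2)$, and replace Assumption 1 by $\frac1n\sum_je_j(\ell)^q\le\eta(\ell)^q$. Then $\liminf_nV_n\big/\int_0^P\eta$ is unbounded over curves $\eta$.*

In the other direction, uniform error bounds and selective inference do not improve the exponent.

**Proposition 2** (Per-job inference)**.** *Suppose that $e_j(\ell)\le\eta(\ell)$ for every $j$ and $\ell$. Suppose also that the single inference processor may evaluate predictor $\ell$ on any one job in time $\ell/n$. Then $\liminf_nV_n\ge2^{-12}\sup_{t\le P}t\,\eta(t)$.*

Under (2), this supremum is $P\kappa^{\min\{\alpha,1\}}$. So even in this stronger model, Algorithm 1 is optimal up to a constant depending on $\alpha$ when $\alpha\ne1$, and up to a logarithm when $\alpha=1$.

## 4 CONCLUSION

Up to universal constants, the unavoidable loss per job from a predictor family is the area under its latency–error curve. Attaining it requires several predictors and, in general, randomization. The results are theoretical: the constants are not optimized, and the lower bounds are asymptotic in $n$. The algorithm needs valid bounds $P$ and $\eta$ and a separate inference processor. Sharp constants, unknown curves and online arrivals remain open.

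## A DEFERRED PROOFS

### A.1 Proof of Lemma 1

(a) Let $\Phi(U)$ be the optimal cost of the jobs in $U$ at their original sizes. A successful trial of $i$ lowers $\Phi$ by $\sum_{j\in U}\min\{p_i,p_j\}=Nd_i-R_i$. Other steps leave $\Phi$ unchanged. So for every step of length $d$, the product $Nd$ equals its charge plus the decrease in $\Phi$.

The real cost is the integral over $[0,P]$ of the number of really unfinished jobs. This is at most the sum of $Nd$ over steps begun before $P$. The decreases in $\Phi$ total at most $\mathrm{OPT}$.

(b) Since $C_j=\mathrm{idle}(C_j)+\sum_is_i(C_j)$,
$$\mathrm{Reg}=\sum_j\mathrm{idle}(C_j)+\sum_{i<j}\big(s_i(C_j)+s_j(C_i)-\min\{p_i,p_j\}\big).$$
Name the jobs of a pair so that $p_i\ge p_j$. If $C_j\le C_i$, the pair's term equals $s_i(C_j)$. Otherwise $s_i(C_j)=p_i$, and the term is at least $p_i-p_j$. In both cases it is at least $h(p_j,p_i)s_i(C_j)$. Finally, $h(p_i,p_j)=0$. □

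### A.2 Proof of Theorem 1

Call $[t_k,t_{k+1})$ phase $k$. On a fixed input, the number of steps begun before $P$ is bounded. There are at most $n$ successes and $K+1$ idle periods, and each failure lasts at least twice the smallest of finitely many positive predictions.

The initial idle period has charge $nt_1$. Given the history, a step begun in phase $k$ has expected charge at most $16n\varepsilon_k$ times its expected length. This follows from Lemma 2 for trials, and from $N\le16n\varepsilon_k$ for idle periods.

Only the last step begun in a phase can extend beyond it. If it does, it is a trial, and its length $d$ satisfies $16n\varepsilon_kd\le Nd\le16P$. Summing over steps and applying Lemma 1(a) gives the first bound.

For the second bound, put $\ell_k=2^{k-1}P/n$, so that prediction $k$ arrives at time $(2^k-1)P/n$. If $n=1$, the regret is zero. Otherwise, $1\le K\le\log_2(n+1)$ predictions arrive before $P$, and $nt_1=P$. Phase $k$ has length at most $2\ell_k$, and
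$$2\ell_k\,\eta(\ell_k)\le4\int_{\ell_k/2}^{\ell_k}\eta(t)\,dt.$$
The intervals $(\ell_k/2,\ell_k]$ are disjoint subsets of $(0,P]$, so the bound follows. □

### A.3 Proof of Lemma 3

Let $y_i=16^{-i}$ and $f_i=\eta(y_iP)$ for $i\ge1$. Select $i=1$. Then repeatedly select the first later index at which $f_i$ is at least 16 times its value at the last selected index. Since $f_1>0$ and $f_i\le1$, finitely many indices are selected. Let $x_1<\dots<x_L$ be the selected points $y_i$.

For both choices of $\varphi$, the ratio $\varphi(x,\varepsilon)/x$ is non-increasing in $x$ and non-decreasing in $\varepsilon$. So the integral over $[y_i,16y_i]$ is at most $15\varphi(y_i,f_i)$.

Both choices also satisfy $\varphi(x/16,\varepsilon)\le\varphi(x,\varepsilon)/4$ and $\varphi(x,16\varepsilon)\le16\varphi(x,\varepsilon)$. If $s$ is the last selected index with $s\le i$, then $f_i<16f_s$, and so
$$\varphi(y_i,f_i)\le16\cdot4^{-(i-s)}\varphi(y_s,f_s).$$
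Summing over $i$ gives the factor $15\cdot16\cdot\frac43=320$. □

### A.4 Proof of Theorem 3

*Upper bound.* Use the doubling latencies of Theorem 1, and modify step 2 of Algorithm 1. Call a job of $U$ *eligible* if it has not failed a trial begun in the current phase. Try the eligible job $i$ with the smallest prediction.

Consider a phase that uses predictor $\ell\le P$, and put $\varepsilon=\eta(\ell)$. The phase has length at most $2\ell$. Ineligible jobs have $e_j>1/2$, and in step 2 at most $4n\varepsilon^2\le N/2$ jobs have $e_j>1/2$. So at least $N/2$ jobs are eligible and satisfy $p_j\ge\hat p_j/2\ge\hat p_i/2\ge d_i/4$. Writing $N_i$ for the value of $N$ at the trial of $i$, we get
$$R_i\le N_id_i\le8P.$$

For eligible $j$, (1) gives $h(p_j,p_i)\le e_j+e_i$. For ineligible $j$, we have $h(p_j,p_i)\le1\le2e_j$. If the trial fails, then $1\le2e_i$. Hence every trial satisfies
$$R_i\le2n\varepsilon d_i+2N_id_ie_i.$$
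Each job is tried at most once in the phase. Over the trials contained in the phase, Cauchy–Schwarz gives
$$\sum_iN_id_ie_i\le\sqrt{n\varepsilon^2}\,\sqrt{8P\cdot2n\ell}=4n\varepsilon\sqrt{P\ell}.$$
The steps contained in the phase, including idle periods, thus have total charge at most $32n\varepsilon\ell+8n\varepsilon\sqrt{P\ell}\le40n\varepsilon\sqrt{P\ell}$. Their charge is also at most $2n\ell$. The smaller of these two bounds is at most
$$80n\int_{\ell/2}^{\ell}\min\{1,\eta(t)\sqrt{P/t}\}\,dt.$$
A trial that overruns the phase adds at most $8P$. Lemma 1(a) gives $\mathrm{Reg}\le80nD+O(P\log(n+1))$.

*Lower bound.* Take the sequence of Lemma 3, and rescale so that $P=2n$. Put $t_k=nx_k/2$, with $t_0=0$ and $t_{L+1}=\infty$ in this proof. Define $\xi(t)=\min\{1,\varepsilon_k/\sqrt{x_k}\}$ on the disjoint intervals $(t_k/2,t_k]$ for $1\le k\le L$, and $\xi=0$ elsewhere. Then
$$B:=\int_0^\infty\xi=\frac P8\sum_k\min\{x_k,\varepsilon_k\sqrt{x_k}\}\ge\frac D{2560},\qquad B\le t_L\le\frac n2.$$

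Simulate the scheduler, and declare job $j$ complete when $\int(1-\xi)\,ds_j$ first reaches 1. For $\ell\in[t_{k-1},t_k)$, let predictor $\ell$ report $1+\int_0^{t_{k-1}}\xi\,ds_j$. This value is determined by the time it can be read. Set $p_j=1+\int_0^\infty\xi\,ds_j$. Since the scheduler is deterministic, it repeats the simulated run on this fixed input.

The total size is at most $n+B\le P$. Predictors with $\ell\ge t_L$ are exact. For $\ell\in[t_{k-1},t_k)$ with $k\le L$, Cauchy–Schwarz and $p_j\ge1$ give
$$e_j(\ell)^2=\frac1{p_j^2}\Big(\int_{t_{k-1}}^\infty\xi\,ds_j\Big)^2\le\int_{t_{k-1}}^\infty\xi^2\,ds_j.$$
The sum over $j$ is at most $\sum_{l\ge k}n\varepsilon_l^2/4\le n\eta(\ell)^2$. So the input is admissible.

The $r$th completion time $C$ satisfies $\int_0^C(1-\xi)\ge r$. For $r\ge n/2$, this forces $C\ge t_L$ and hence $C\ge r+B$. The optimal $r$th completion time is the sum of the $r$ smallest sizes, which is at most $r+rB/n$. No schedule completes $r$ jobs sooner than that sum. Therefore
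$$\mathrm{Reg}\ge B\sum_{n/2\le r\le n}(1-r/n)=(1/8-o(1))\,nB.\qquad\square$$

### A.5 Proof of Theorem 4

Put $S_i=1+\alpha+\dots+\alpha^i$ and $r=\kappa^{-1/S_K}>1$. For $0\le i\le K$, define
$$u_0=t_0,\qquad u_{i+1}=t_0r^{S_i},\qquad\delta_i=\eta(u_i).$$
Then $u_{K+1}=P$, and for every $i$,
$$\delta_iu_{i+1}=t_0r=P\kappa^{\gamma_K}=:M.$$

*Upper bound.* Run the predictors of latency $u_1,\dots,u_K$ in succession. The first arrives at time $u_1=M$, and phase $k$ has length at most $u_{k+1}$. Theorem 1 gives $\mathbb E[\mathrm{Reg}]\le17KnM+16KP$.

*Lower bound.* Rescale so that $P=2n$, and put $\beta=1/(2K+2)$. Independently, each job has size 1 with probability $1/2$, and size $1+\delta_i$ with probability $\beta$ for each $i=0,\dots,K$. Predictor $\ell$ reports 1 if $p_j\le1+\eta(\ell)$, and reports $p_j$ otherwise. Every such input is admissible.

Let $T_i$ be the minimum of $u_{i+1}/16$ and the first time at which the scheduler reads a predictor of latency greater than $u_i$. On every run, one of the $K+1$ intervals $(u_i,u_{i+1}]$ contains none of the latencies read. For that index, $T_i=u_{i+1}/16$. Thus $\sum_i\delta_iT_i\ge M/16$ on every run, and we may fix $i$ with
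$$\delta_i\,\mathbb E[T_i]\ge\frac M{16(K+1)}.$$

Let $Y_j=\min\{s_j(T_i),1\}$, and call $j$ *long* if $p_j\ge1+\delta_i$. Fix the coins and all sizes except $p_j$. Predictors read before $T_i$ report 1 for every size at most $1+\delta_i$. For all such values of $p_j$, the runs agree until time $T_i$ or until $j$ has received one unit of service. So they give the same $Y_j$. One of these values is long and has probability $\beta$, and all larger values are long. Hence
$$\mathbb E[Y_j\mathbf 1\{j\text{ long}\}]\ge\beta\,\mathbb E[Y_j].$$
Sizes are at most 2, so $\sum_jY_j\ge(T_i-\mathrm{idle}(T_i))/2$. It follows that $W=\mathrm{idle}(T_i)+\sum_{j\text{ long}}Y_j$ satisfies $\mathbb E[W]\ge\beta\,\mathbb E[T_i]/2$.

We have $W\le T_i\le n/8$. With probability $1-o(1)$ there are at least $3n/8$ unit jobs, and then at least $n/4$ of them are unfinished at time $T_i$. Each contributes at least $\delta_iW/2$ to (3). Therefore
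$$\mathbb E[\mathrm{Reg}]\ge\frac{n\beta\delta_i\,\mathbb E[T_i]}{16}-o(nP)\ge\frac{nM}{512(K+1)^2}-o(nP).\qquad\square$$

### A.6 Proof of Proposition 1

For $x\in(0,1)$, let $\eta=x^{2/q}$ on $(0,xP]$ and $\eta=x^{1+2/q}$ afterward. Then $\int_0^P\eta\le2Px^{1+2/q}$.

Use the construction of Theorem 2 with one class and $x_1=\varepsilon_1=x$. On $G$ there are at most $nx^2/7$ decoys, each with error at most 1. All predictors with $\ell\ge xP$ are exact. So the input satisfies the $q$th-moment assumption, and (5) gives $\liminf_nV_n\ge2^{-13}Px^2$. The ratio is at least $2^{-14}x^{1-2/q}$, which is unbounded as $x\to0$. □

### A.7 Proof of Proposition 2

Fix $t\le P$, put $\delta=\eta(t)$, and rescale so that $t=8n$. Let the sizes be independent and uniform on $\{1,1+\delta\}$. Predictors with $\ell\le t$ report 1, and the others are exact.

An exact query takes more than 8 time units. By time $H=n/4$, exact queries have therefore revealed at most $n/32$ jobs, of total size at most $H/4$.

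Let $Y_j$ be the minimum of 1 and the service that $j$ receives before both time $H$ and its first exact answer. With the coins and the other sizes fixed, $Y_j$ does not depend on $p_j$. The unrevealed jobs give $\sum_jY_j\ge(3H/4-\mathrm{idle}(H))/2$. So $W=\mathrm{idle}(H)+\sum_{j:\,p_j>1}Y_j\le H$ satisfies $\mathbb E[W]\ge3H/16$.

With probability $1-o(1)$, at least $n/8$ unit jobs are unfinished at time $H$. Each contributes at least $\delta W/2$ to (3). Since $H=t/32$,
$$\mathbb E[\mathrm{Reg}]\ge\big(3\cdot2^{-13}-o(1)\big)\,n\,t\,\eta(t).$$
Taking the supremum over $t$ proves the claim. □
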